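# THE AUGMENTED LAGRANGE EMBEDDING IS REGULAR FOR ALMOST EVERY STARTING POINT

Claude

*Autonomous unpublished manuscript*

**Abstract:** The multipliers embedding joins a nonlinear program $P$, through a family $P(t)$, to a quadratic saddle problem given by a positive definite matrix $A$ and a primal-dual starting point. For equality constraints, Bouza-Allende and Guddat obtained JJT-regularity of this family by perturbing $A$, or by quadratic perturbations of the data. We show that neither is needed. For every program of class $C^k$, $k\ge3$, and every $A$, the family is regular on $0<t<1$ for almost every starting point. If the starting point is fixed, almost every linear perturbation of the objective and constant perturbation of the constraints has the same effect. Both exceptional sets are null for the Hausdorff measure of dimension $N-1+1/(k-2)$, where $N$ counts variables and constraints, and this exponent is optimal. Inequalities are allowed if their nonsmooth penalty term is left out. If that term is kept, a smooth reformulation is regular for almost every starting point and constant shift of the inequalities.

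**Keywords:** Augmented Lagrangian method, JJT-regularity, turning points, Hausdorff dimension.

**AMS Subject Classification:** 90C31, 49M30.

## 1. INTRODUCTION

Let $f,h_1,\dots,h_m,g_1,\dots,g_s\in C^k(\mathbb R^n,\mathbb R)$, with an integer $k\ge 3$, and put $N=n+m+s$. The problem to be solved is

$$(P)\qquad \min f(x)\quad\text{s.t.}\quad h(x)=0,\quad g(x)\ge0. \tag{1}$$

An embedding method replaces $P$ by a family $P(t)$ and follows its critical points from a known one at $t=0$. The path-following procedures of [9] require every singularity of the family to belong to the short list of Jongen, Jonker and Twilt [12]. This property is called JJT-regularity.

For the multipliers embedding of [4], which depends on a matrix $A$ and a starting point, regularity was studied by Bouza-Allende and Guddat [1] in the case $s=0$. They obtained it for almost every $(A,x_0)$, for almost every quadratic perturbation of $f$ and linear perturbation of $h$, and for generic $P$. Later [2] they proved generic regularity of a different multipliers embedding, which admits inequalities. Genericity theorems for interior and penalty embeddings are found in [7] and [8]. The perturbations in [1] move all entries of the Hessian in $x$, so their number is of order $n^2$ or more.

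Two weaker properties are known to need only first order perturbations. In probability-one homotopy methods [3], [17], a random starting point makes the solution set a smooth curve, but this says nothing about degeneracy of its turning points. Linear perturbations of the objective and constant perturbations of the constraints make a single program nondegenerate [15]. For a parametric program they do so at almost every parameter value [11], which leaves the singular values undescribed.

We prove that $N$ first order parameters give full JJT-regularity of the multipliers embedding on $0<t<1$, for every $P$ and every $A$. They may be the components of the starting point, or the perturbations of [15]. We also determine the largest possible Hausdorff dimension of the exceptional set, and we extend the genericity theorem of [1] to classes such as convex or quadratic programs. For $s=0$ the embedding is exactly that of [1]. For $s>0$ we omit its nonsmooth penalty term, and treat the version with that term separately.

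The usual transversality argument is not available, because the system defining the singular points can be degenerate even when the $N$ parameters count as variables. We stratify by the order to which the Hessian determinant vanishes in $t$, and remove the higher orders by using the symmetry of third derivatives. Conclusions for almost every member of a nontransversal family go back to Mather [13], and Ichiki [10] gave versions with Hausdorff measures, based like ours on Federer's theorem. Our Lemma 2 is in the spirit of Warner's theorem [16] that the kernel of the exponential map is tangent to the regular conjugate locus at points of order at least two. In our situation the kernel is one-dimensional and only the root of the determinant is multiple.

Section 2 collects definitions, and Section 3 brings the embedding to a normal form. Section 4 gives two examples which limit what can be true. The theorems are proved in Section 5.

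## 2. PRELIMINARIES AND NOTATION

All parametric problems below have only sign constraints. For $K\subset\{1,\dots,N\}$ and $\Theta\in C^3$, consider

$$\min_{z\in\mathbb R^N}\Theta(z,r)\quad\text{s.t.}\quad z_j\ge0,\ j\in K. \tag{2}$$

A set $J\subset\{1,\dots,N\}$ is *admissible* if it contains every index outside $K$. Its complement is $J^c$. The *free set* of a feasible $z$ is $\{j: j\notin K\text{ or }z_j>0\}$. We write $H=\nabla_z^2\Theta$, and subscripts $J$ select components or submatrices.

LICQ always holds in (2). Hence a feasible $(z,r)$ with free set $J$ is a generalized critical (g.c.) point if and only if $\nabla_J\Theta=0$. Its multipliers are $\eta_j=\partial\Theta/\partial z_j$, $j\in J^c$, with no sign restriction. Types 4 and 5 of [12] require failure of LICQ and cannot occur. The other types read as follows, see [9], [12].

**Type 1.** All multipliers are nonzero and $H_{JJ}$ is nonsingular.

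**Type 2.** Exactly one multiplier $\eta_p$ is zero. With $J'=J\cup\{p\}$, both $H_{JJ}$ and $H_{J'J'}$ are nonsingular. The curve $z(r)$ through the point defined by $\nabla_{J'}\Theta=0$ and $z_j=0$, $j\notin J'$, satisfies $\dot z_p\ne0$.

**Type 3.** All multipliers are nonzero, the kernel of $H_{JJ}$ is spanned by one vector $v\ne0$, and
$$v^T\partial_r\nabla_J\Theta\neq0,\qquad D_J^3\Theta[v,v,v]\ne0 .$$

**Definition 1:** Problem (2) is *regular* (JJT-regular) on an interval if all its g.c. points with parameter in that interval are of Type 1, 2 or 3.

By the chain rule, the types are preserved when $\Theta$ is multiplied by a positive smooth function of $r$, when a function of $r$ is added, and when $r$ is smoothly reparametrized. They are also preserved by $C^3$ changes of coordinates, depending on $r$, that leave $z_j$, $j\in K$, unchanged.

**Definition 2:** A subset of $\mathbb R^N$ is *negligible* if its Hausdorff measure of dimension $N-1+1/(k-2)$ is zero.

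Negligible sets have Lebesgue measure zero, and countable unions of them are negligible. The image of an $(N-1)$-dimensional $C^1$ manifold under a $C^1$ map is negligible, since it has $\sigma$-finite $(N-1)$-dimensional measure. All manifolds here are submanifolds of Euclidean spaces.

**Lemma 1** (Federer [6, 3.4.3]): *Let $X$ be an $N$-dimensional manifold and $G:X\to\mathbb R^N$ a map, both of class $C^{k-2}$. Then the set of critical values of $G$ is negligible.*

## 3. THE EMBEDDING FOR THE MULTIPLIERS METHOD

Fix a symmetric positive definite matrix $A$ and a starting point $z_0=(x_0,\lambda_0,\mu_0)\in\mathbb R^N$. Throughout,
$$r=\frac t{1-t},\qquad \rho=\rho(r)=r+4r^2 .$$
We denote by $\Phi(P)$ the parametric problem in $(x,\lambda,\mu)$ with constraints $\mu\ge0$ and objective

$$\begin{aligned}\Psi={}&t\left[f(x)-\lambda^Th(x)-\mu^Tg(x)+r^2\|h(x)\|^2\right]\\&+(1-t)\left[(x-x_0)^TA(x-x_0)-\|\lambda-\lambda_0\|^2-\|\mu-\mu_0\|^2\right].\end{aligned} \tag{3}$$

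As in [1], one follows g.c. points, and those of interest are saddle points. If all components of $\mu_0$ are positive, then $z_0$ is a saddle point at $t=0$, and every g.c. point at $t=0$ is of Type 1. We therefore consider only $0<t<1$.

For $s=0$, (3) is the embedding of [1]. For $s>0$ the objective in [1, (9)–(10)] has the further term $tr^2\|\min\{0,g(x)\}\|^2$. This term is in general not $C^2$, and for that reason inequalities are excluded in [1]. They are penalized even without it, since
$$\max_{\mu\ge0}\left\{-\mu^Tg-\tfrac1r\|\mu-\mu_0\|^2\right\}=\tfrac1r\left(\|\max\{0,\mu_0-\tfrac r2g\}\|^2-\|\mu_0\|^2\right)$$
is the inequality term in Rockafellar's proximal method of multipliers [14].

The nonsmooth term can also be kept, by writing
$$r^2\|\min\{0,g\}\|^2=\max_{w\ge0}\left\{-w^Tg-\|w\|^2/(4r^2)\right\}.$$
Let $\widehat\Phi(P)$ be the problem in $(x,\lambda,\mu,w)$ with constraints $\mu\ge 0$, $w\ge0$ and objective

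$$\widehat\Psi=\Psi-t\left[w^Tg(x)+\|w\|^2/(4r^2)\right]. \tag{4}$$

It is of class $C^k$ for $0<t<1$. Every g.c. point of the nonsmooth embedding lifts to a g.c. point of $\widehat\Phi(P)$ by taking $w=-2r^2\min\{0,g(x)\}$.

The following normal form makes the third derivatives independent of the parameter.

**Proposition 3.1** *Define $\nu$ by $\nu-\lambda_0+\frac\rho2h(x)=\sqrt{\rho/r}\,\left(\lambda-\lambda_0+\frac r2h(x)\right)$, and put $z=(x,\nu,\mu)$. Then $(x,\lambda,\mu,t)\mapsto(z,r)$ is a $C^k$ diffeomorphism from $\mathbb R^N\times(0,1)$ onto $\mathbb R^N\times(0,\infty)$, and*

$$\Psi/t=F(z)+\tfrac12(z-z_0)^TQ(r)(z-z_0), \tag{5}$$

*where*
$$F(z)=f(x)-\nu^Th(x)-\mu^Tg(x),\qquad Q(r)=\operatorname{diag}\left(\tfrac2rA,\,-\tfrac2\rho I_m,\,-\tfrac2rI_s\right).$$

**Proof:** For fixed $(x,t)$ the map $\lambda\mapsto\nu$ is affine and invertible, with coefficients of class $C^k$. This gives the first claim. For any $\sigma>0$,

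$$-\lambda^Th-\tfrac1\sigma\|\lambda-\lambda_0\|^2=-\lambda_0^Th+\tfrac\sigma4\|h\|^2-\tfrac1\sigma\|\lambda-\lambda_0+\tfrac\sigma2h\|^2. \tag{6}$$

Apply (6) to $(\lambda,r)$ and to $(\nu,\rho)$. The last terms agree by the definition of $\nu$, and $r/4+r^2=\rho/4$. Hence
$$-\lambda^Th+r^2\|h\|^2-\tfrac1r\|\lambda-\lambda_0\|^2=-\nu^Th-\tfrac1\rho\|\nu-\lambda_0\|^2,$$
and (5) follows. ∎

For $y=(a,b,c)\in\mathbb R^n\times\mathbb R^m\times\mathbb R^s$, let $P^y$ be the problem with data
$$(f(x)-a^Tx,\ h(x)+b,\ g(x)+c).$$
Passing from $P$ to $P^y$ replaces $F(z)$ by $F(z)-y^Tz$ in (5).

## 4. TWO LIMITING EXAMPLES

**Example 1: $A$ and $\lambda_0$ cannot both be fixed.** Let $n=m=1$, $s=0$ and $\kappa(r)=r^2+r/4$. By (6), $\Psi/t=\phi(x,r)-\tilde\lambda^2/r$, where $\tilde\lambda=\lambda-\lambda_0+rh/2$ and

$$\phi(x,r)=f(x)-\lambda_0h(x)+\kappa(r)h(x)^2+A(x-x_0)^2/r. \tag{7}$$

So $\Phi(P)$ is not regular if $\phi_x=\phi_{xx}=\phi_{xxx}=0$ at some point.

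Take $A=1$ and $\lambda_0=0$. On $[1/2,2]$ define $\theta$ and $f$ by
$$\theta''(x)=\frac2{x^2\kappa'(x)},\qquad f''(x)=-\kappa(x)\theta''(x)-\frac2x,$$
with $\theta(1)=1$, $\theta'(1)=0$, $f(1)=0$, $f'(1)=2$. Then $\theta\ge1$. Put $h=\sqrt\theta$, and extend $f$ and $h$ smoothly to $\mathbb R$.

The function $\phi_{xx}=f''(x)+\kappa(r)\theta''(x)+2/r$ vanishes on the diagonal $r=x$, together with its derivative in $r$. Hence $\phi_{xxx}$ also vanishes there. A point of the diagonal satisfies $\phi_x=0$ when
$$x_0=x+\tfrac x2\left(f'(x)+\kappa(x)\theta'(x)\right).$$
At $x=1$ the right side has value $2$ and derivative $1$. Thus regularity fails for all $x_0$ in a neighborhood of $2$.

Moving $\lambda_0$ as well does not restore transversality. For $f=x^4-14x^2$, $h=2x$ and $A=9$, formula (7) gives
$$\phi_{xx}=12x^2+8r^2+2r+18/r-28 .$$
At $x=0$, $r=1$, $\lambda_0=-9x_0$, we have $\phi_x=\phi_{xx}=0$, and the whole gradient of $\phi_{xx}$ in $(x,r,x_0,\lambda_0)$ is zero. So the parametric Sard lemma does not apply to this system.

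**Example 2: large exceptional sets.** Let $q=k-2$. We first recall the classical construction of a $C^q$ function with many critical values.

Let $C\subset[1,2]$ be the symmetric Cantor set obtained by removing, at stage $i\ge1$, $2^{i-1}$ middle intervals of length $l_i=\alpha2^{-i}i^{-2}$. The constant $\alpha$ makes the total removed length $1$. Let $\psi(1)=3$ and $\psi'=0$ on $C$. On each gap of stage $i$, let $\psi'$ be a rescaled copy of a fixed nonnegative $C^\infty$ bump, with integral $d_i=\beta l_i^q/i$. The constant $\beta$ makes $\psi(2)=4$. The bumps have disjoint supports, and those of stage $i$ have $C^{q-1}$ norm $O(1/i)$. Hence $\psi\in C^q$.

The set $\psi(C)$ is a symmetric Cantor set with gaps $d_i$ at stage $i$. Give each of its $2^i$ pieces of stage $i$ the mass $2^{-i}$. An interval with length in $[d_{i+1},d_i)$ meets at most one such piece, and $2^{-i}=O(d_{i+1}^\sigma)$ for every $\sigma<1/q$. By the mass distribution principle [5, Ch. 4], $\dim_H\psi(C)\ge1/q$.

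Now define $\varphi_1,\varphi_2\in C^k([1,2])$, up to constants, by
$$\varphi_1'(x)=\exp\int_1^x\frac{d\xi}{\xi-\psi(\xi)},\qquad \varphi_2'(x)=-x\int_1^x\frac{\psi(\xi)}{\xi^2}\,d\xi ,$$
and extend them to $C^k$ functions on $\mathbb R$. On $[1,2]$ both second derivatives are negative, and
$$\psi=x-\varphi_1'/\varphi_1''=\varphi_2'-x\varphi_2'',\qquad \psi'=\varphi_1'\varphi_1'''/(\varphi_1'')^2=-x\varphi_2''' .$$
Consequently, at $\bar x\in C$ the first three derivatives of
$$\varphi_1(x)+(x-\psi(\bar x))^2/r\qquad\text{and of}\qquad \varphi_2(x)-\psi(\bar x)x+x^2/r$$
vanish, for $r=-2/\varphi_1''(\bar x)$ and $r=-2/\varphi_2''(\bar x)$ respectively.

For arbitrary $n\ge1$ and $m,s\ge0$, take $A=I_n$, $f(x)=\varphi_1(x_1)$, and affine constraints that do not involve $x_1$. Then (5) splits into a function of $x_1$ and a quadratic function of the other variables. On $\mu=0$ the latter has a critical point for every $r$, because its Hessian has one positive definite and one negative definite diagonal block and so is nonsingular.

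If the first component of $z_0$ lies in $\psi(C)$, we obtain a g.c. point at which the first unit vector is in the kernel of $H_{JJ}$ and has zero cubic term. It is not of Type 1, 2 or 3. So $\Phi(P)$ is not regular for any $z_0\in\psi(C)\times\mathbb R^{N-1}$. In the same way, with $\varphi_2$ and $z_0=0$, the problem $\Phi(P^y)$ is not regular for any $y\in\psi(C)\times\mathbb R^{N-1}$. This set has Hausdorff dimension at least $N-1+1/q$, by the product inequality [5, Ch. 7].

## 5. MAIN RESULTS

We first prove a theorem for all families shaped like (5). In it, $N$ and $K$ are arbitrary and no definiteness is assumed.

**Theorem 1** *Let $F\in C^k(\mathbb R^N,\mathbb R)$, $k\ge3$. Let $Q(r)$ be symmetric $N\times N$ matrices, $B(r)$ invertible $N\times N$ matrices and $d(r)\in\mathbb R^N$, all real analytic in $r\in(0,\infty)$. Assume that*

**(H)** *for every admissible $J$ and every $z$, the function $r\mapsto\det\left(\nabla^2F(z)+Q(r)\right)_{JJ}$ is not identically zero.*

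*Then, for all $y$ outside a negligible subset of $\mathbb R^N$, problem (2) with objective*

$$\Theta_y(z,r)=F(z)+\tfrac12z^TQ(r)z+z^T\left(d(r)-B(r)y\right) \tag{8}$$

*is regular on $(0,\infty)$.*

**Proof:** Note that $H=\nabla^2F(z)+Q(r)$ does not depend on $y$, and that $D_z^3\Theta_y=D^3F(z)$ depends on neither $y$ nor $r$.

First step: **Multiple roots of the determinant.**

**Lemma 2** *Let $S(\tau)$ be a real analytic curve of symmetric matrices, defined near $\tau=0$, and let the unit vector $v$ span $\ker S(0)$. Let $T$ be a symmetric trilinear form, and let $T_\xi$ be the matrix of $T[\xi,\cdot,\cdot]$. Define the vector $\omega(\tau)$ by*
$$\omega(\tau)^T\xi=\frac{d}{d\varepsilon}\Big|_{\varepsilon=0}\det\left(S(\tau)+\varepsilon T_\xi\right).$$
*Suppose that for some integer $\ell\ge1$ and some vector $\bar\omega$,*
$$\det S(\tau)=O(\tau^\ell),\qquad \omega(\tau)=\tau^{\ell-1}\bar\omega+O(\tau^\ell),\qquad \bar\omega^Tv\ne0 .$$
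*Then $\ell=1$ and $T[v,v,v]\ne0$.*

**Proof of Lemma 2:** The eigenvalue $0$ of $S(0)$ is simple. It therefore continues to an analytic eigenvalue $e(\tau)$, with an analytic unit eigenvector $v(\tau)$ such that $v(0)=v$. Let $\pi(\tau)$ be the product of the other eigenvalues. It is analytic and $\pi(0)\ne0$, so $e(\tau)=O(\tau^\ell)$.

In an orthonormal eigenbasis of $S(\tau)$ the adjugate of $S(\tau)$ is diagonal. Its entry at $v(\tau)$ is $\pi(\tau)$, and every other diagonal entry has the factor $e(\tau)$. Thus
$$\operatorname{adj}S(\tau)=\pi(\tau)v(\tau)v(\tau)^T+O(\tau^\ell).$$
Since $\omega(\tau)^T\xi=\operatorname{tr}\left(\operatorname{adj}S(\tau)\,T_\xi\right)$, we get, uniformly for bounded $\xi$,

$$T[\xi,v(\tau),v(\tau)]=\tau^{\ell-1}\frac{\bar\omega^T\xi}{\pi(0)}+O(\tau^\ell). \tag{9}$$

Put $\gamma(\tau)=T[v(\tau),v(\tau),v(\tau)]$. Taking $\xi=v(\tau)$ in (9) shows that $\gamma$ has a zero of order exactly $\ell-1$ at $\tau=0$. On the other hand, $T$ is symmetric and constant, so (9) with $\xi=v'(\tau)$ gives
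$$\gamma'(\tau)=3\,T[v'(\tau),v(\tau),v(\tau)]=O(\tau^{\ell-1}).$$
If $\ell\ge2$, then $\gamma(0)=0$, and integration gives $\gamma(\tau)=O(\tau^\ell)$. This is a contradiction. Hence $\ell=1$ and $\gamma(0)\ne0$. ∎

Second step: **The exceptional set.**

Fix an admissible $J$. Split $u\in\mathbb R^N$ as $u=z(u)+\eta(u)$, where $z(u)$ is supported on $J$ and $\eta(u)$ on $J^c$. Define the $C^{k-1}$ map
$$G_J(u,r)=B(r)^{-1}\left(\nabla F(z(u))+Q(r)z(u)+d(r)-\eta(u)\right).$$
Then $G_J(u,r)=y$ if and only if $\nabla_z\Theta_y(z(u),r)=\eta(u)$. At such a point, with the columns ordered as $(u_J,u_{J^c},r)$,

$$B(r)\,DG_J=\begin{pmatrix}H_{JJ}&0&\partial_r\nabla_J\Theta_y\\ H_{J^cJ}&-I&\partial_r\nabla_{J^c}\Theta_y\end{pmatrix}. \tag{10}$$

Let $\Delta_0(u,r)=\det H_{JJ}(z(u),r)$ and $\Delta_i=\partial_r^i\Delta_0$. These functions do not depend on $u_{J^c}$. Each is a polynomial in the entries of $\nabla^2F(z(u))$, with coefficients analytic in $r$. So *every* $\Delta_i$ is of class $C^{k-2}$, and differentiation in $r$ commutes with $\nabla_u$. For $\ell\ge1$,
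$$X_\ell=\{(u,r):\Delta_{\ell-1}=0,\ \Delta_\ell\ne0\}$$
is a $C^{k-2}$ hypersurface of $\mathbb R^N\times(0,\infty)$, transversal to the $r$-direction. By (H) and analyticity, each zero of $\Delta_0$ has a finite order $\ell$ in $r$, and it then lies in $X_\ell$.

The following sets are $C^1$ manifolds of dimension $N-1$, or are empty:

- (i) $\{u_i=u_j=0\}$, for distinct $i,j\in K$;
- (ii) $X_\ell\cap\{u_j=0\}$, for $\ell\ge1$ and $j\in K$;
- (iii) the set of points of $X_\ell$ where $\Delta_i=0$ and the differentials of $\Delta_i$ and $\Delta_{\ell-1}$ are linearly independent, for $0\le i\le\ell-2$.

Let $E_J$ be the union of their images under $G_J$, together with

- (iv) the critical values of the restrictions of $G_J$ to the $N$-dimensional manifolds $X_\ell$, $\ell\ge1$, and $\{u_j=0\}$, $j\in K$.

By Lemma 1 and the remarks preceding it, $E_J$ is negligible. So is the union $E$ of the sets $E_J$ over all admissible $J$.

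Third step: **Classification.**

Let $y\notin E$, and let $(\bar z,\bar r)$ be a g.c. point of $\Theta_y$ with free set $J$. Put $\bar u=\bar z+\nabla_z\Theta_y(\bar z,\bar r)$. Then $G_J(\bar u,\bar r)=y$, and the multipliers are the components $\bar u_j$, $j\in J^c$.

*Suppose that a multiplier $\bar u_p$ is zero.* By (i) it is the only one. With $J'=J\cup\{p\}$ we also have $G_{J'}(\bar u,\bar r)=y$. By (ii), applied to $J$ and to $J'$, both $H_{JJ}$ and $H_{J'J'}$ are nonsingular.

By (10) for $J'$, the equation $G_{J'}=y$ locally defines a curve $u(r)$, and $(\dot u,1)\in\ker DG_{J'}$. By (iv), $DG_{J'}$ is injective on the tangent space of $\{u_p=0\}$. Hence $\dot u_p\ne0$. Since $u_p=z_p$ on this curve, the point is of Type 2.

*Suppose that no multiplier is zero.* If $\Delta_0(\bar u,\bar r)\ne0$, the point is of Type 1. Otherwise there is $\ell\ge1$ such that, at $(\bar u,\bar r)$,
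$$\Delta_0=\dots=\Delta_{\ell-1}=0,\qquad\Delta_\ell\ne0 .$$
By (iv), $DG_J$ maps the tangent space of $X_\ell$ bijectively onto $\mathbb R^N$. In particular the first block row of (10) has full rank. As $H_{JJ}$ is symmetric and singular, its kernel is spanned by one unit vector $v$, and $v^T\partial_r\nabla_J\Theta_y\ne0$.

By (10), the nonzero vector $(v,H_{J^cJ}v,0)$ lies in $\ker DG_J$. So it is not tangent to $X_\ell$, which means that
$$v^T\nabla_J\Delta_{\ell-1}(\bar u,\bar r)\ne0 .$$

For $0\le i\le\ell-2$ we have $\partial_r\Delta_i=\Delta_{i+1}=0$ at $(\bar u,\bar r)$, whereas $\partial_r\Delta_{\ell-1}\ne0$. If $\nabla_J\Delta_i$ were nonzero there, the point would belong to (iii). Hence $\nabla_J\Delta_i(\bar u,\bar r)=0$ for these $i$, and Taylor's formula in $r$ gives
$$\nabla_J\Delta_0(\bar u,\bar r+\tau)=\frac{\tau^{\ell-1}}{(\ell-1)!}\,\nabla_J\Delta_{\ell-1}(\bar u,\bar r)+O(\tau^\ell).$$

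Apply Lemma 2 with $S(\tau)=H_{JJ}(\bar z,\bar r+\tau)$ and $T=D_J^3F(\bar z)$. By the chain rule, $\omega(\tau)=\nabla_J\Delta_0(\bar u,\bar r+\tau)$, so all hypotheses have been checked. We obtain $D_J^3F(\bar z)[v,v,v]\ne0$, and the point is of Type 3. ∎

We now return to the embedding.

**Theorem 2** *Let $P$ be any problem (1) of class $C^k$, $k\ge3$, and let $A$ be any symmetric positive definite matrix.*

*(a) The set of $z_0\in\mathbb R^N$ for which $\Phi(P)$ is not regular on $(0,1)$ is negligible.*

*(b) For every $z_0$, the set of $y\in\mathbb R^N$ for which $\Phi(P^y)$ is not regular on $(0,1)$ is negligible.*

*(c) For all $k\ge3$, $n\ge1$ and $m,s\ge0$, each of these two sets has Hausdorff dimension exactly $N-1+1/(k-2)$ for suitable data.*

*For $s=0$, regularity means that all g.c. points are of Type 1 or 3.*

**Proof:** By Proposition 3.1 and the invariance of the types, it is enough to consider (5), with $K$ the set of indices of $\mu$. For admissible $J$ the matrix $Q_{JJ}(r)$ is invertible, and its inverse tends to $0$ as $r\to0$. Hence
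$$\det(\nabla^2F+Q)_{JJ}=\det Q_{JJ}\cdot\det\left(I+Q_{JJ}^{-1}(\nabla^2F)_{JJ}\right)$$
is nonzero for fixed $z$ and small $r$. So (H) holds.

Up to a function of $r$, the normal form is of the form (8). For (a), take $y=z_0$, $B=Q$ and $d=0$. For (b), take $B=I_N$ and $d=-Qz_0$. Theorem 1 gives both claims. Part (c) follows from them and from Example 2. ∎

**Remark 1** Corollary 5.2 of [1] fixes $\lambda_0$ and moves the $n(n+3)/2$ parameters $(A,x_0)$. For $s=0$, part (a) fixes $A$, for instance $A=I_n$, and moves the $n+m$ parameters $(x_0,\lambda_0)$. By Example 1, no such statement holds with both $A$ and $\lambda_0$ fixed. Part (b) replaces the quadratic perturbation of $f$ and the linear perturbation of $h$ in [1, Lemma 2] by a linear and a constant one.

**Remark 2** For $C^\infty$ data the exceptional sets have Hausdorff dimension at most $N-1$. For polynomial data they are also semialgebraic, by the Tarski–Seidenberg theorem, and so they lie in algebraic hypersurfaces.

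The embedding with the nonsmooth term needs $s$ more parameters.

**Corollary 5.1** *Let $P$ and $A$ be as in Theorem 2. For all $(z_0,c)$ outside a negligible subset of $\mathbb R^{N+s}$, the problem $\widehat\Phi(f,h,g+c)$ with starting point $z_0$ is regular on $(0,1)$.*

**Proof:** Use the coordinates of Proposition 3.1 in (4). Up to a function of $r$, the objective $\widehat\Psi/t$ has the form (8) in the variables $(z,w)$, with $y=(z_0,c)$, $d=0$ and
$$\widehat F=F(z)-w^Tg(x),\qquad \widehat Q=\operatorname{diag}\left(Q,-\tfrac1{2r^2}I_s\right),\qquad \widehat B(r)y=\left(Q(r)z_0+(0,0,c),\ c\right).$$
The matrix $\widehat B(r)$ is block triangular and invertible, and (H) holds as before. Apply Theorem 1 in dimension $N+s$. ∎

The shift $c$ cannot be dropped. Take $n=1$, $m=0$, $A=1$, $f=0$ and $g_1=g_2=x$. Whenever $x_0<0$ and $\mu_0>0$, the point $x=0$, $\mu=\mu_0$, $w=0$, $r=-2x_0/(\mu_{0,1}+\mu_{0,2})$ is a g.c. point of $\widehat\Phi(P)$ with two zero multipliers.

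The perturbations $P^y$ preserve most of the structure a program can have. This yields a stronger form of the genericity theorem [1, Theorem 2].

**Theorem 3** *Fix $A$, $z_0$ and $k\ge3$. Let $\mathcal I$ be the set of $P\in[C^k(\mathbb R^n,\mathbb R)]^{1+m+s}$ for which $\Phi(P)$ is regular on $(0,1)$.*

*(a) $\mathcal I$ is a countable intersection of open and dense sets in the strong $C^k$ topology.*

*(b) Let $\mathcal X$ be any class of such problems that is closed under all the maps $P\mapsto P^y$, with the topology of $C^k$ convergence on compact sets. Then $\mathcal I\cap\mathcal X$ is dense in $\mathcal X$ and is a countable intersection of open subsets of $\mathcal X$.*

Part (b) applies, for example, to quadratic programs, to convex programs and to programs with linear constraints.

**Proof:** Exhaust $\mathbb R^N\times(0,1)$ by compact sets $Y_i$. Let $\mathcal I_i$ be the set of $P$ for which all g.c. points of $\Phi(P)$ in $Y_i$ are of Type 1, 2 or 3. Then $\mathcal I=\bigcap_i\mathcal I_i$.

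First step: **Density.** Given $P$, Theorem 2(b) provides a sequence $y\to0$ with $P^y\in\mathcal I$. This proves the density in (b). For (a), choose a smooth function $\chi(x)$ with compact support, equal to $1$ near the projection of $Y_i$ to the $x$-space. Then $P+\chi\,(P^y-P)$ belongs to $\mathcal I_i$ and tends to $P$ in the strong topology.

Second step: **Openness.** We show that $\mathcal I_i$ is open for the $C^3$ seminorm on that projection, and hence in both topologies. Suppose that $P_q\to P\in\mathcal I_i$ in this seminorm, and that each $\Phi(P_q)$ has a g.c. point in $Y_i$ of none of the three types. Passing to a subsequence, these points converge and have a common free set $J$. Their limit is a g.c. point of $\Phi(P)$ with free set $J_*\subset J$, and its multipliers with indices in $J\setminus J_*$ are zero.

If the limit is of Type 1 or 3, then $J=J_*$, and the multipliers are nonzero for large $q$. For such $q$, either $H_{JJ}$ is nonsingular, or the limit is of Type 3 and $H_{JJ}$ has corank one. In the latter case the unit kernel vectors converge up to sign, and the two inequalities of Type 3 persist. So the points are eventually of Type 1 or 3.

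If the limit is of Type 2 with index $p$, then $J$ equals $J_*$ or $J'=J_*\cup\{p\}$. For large $q$ the Hessians on $J_*$ and on $J'$ are nonsingular, and the multipliers with index different from $p$ are nonzero. So the point is of Type 1, unless $J=J_*$ and $\eta_p=0$. In that case
$$\dot z_p=-\left(H_{J'J'}^{-1}\,\partial_t\nabla_{J'}\Psi\right)_p$$
is nonzero by continuity, and the point is of Type 2.

Both cases contradict the choice of the points. ∎

## 6. CONCLUSIONS

For any $C^3$ program and any fixed $A$, a starting point drawn from a distribution with a density makes the embedding (3) JJT-regular on $(0,1)$ with probability one. No constraint qualification is required and the program is not changed. If the starting point is prescribed, a random linear term in the objective and random constants in the constraints are enough. In both cases the bound $N-1+1/(k-2)$ on the dimension of the exceptional set cannot be lowered.

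These results concern the singularities for $0<t<1$. They do not assert that the path starting at $z_0$ stays bounded, or that it approaches a solution of $P$ as $t\to1$. That requires additional hypotheses on $P$.
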